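# Square-Root Lower Bound for Newton and Quasi-Newton Methods under Semi-Strong Self-Concordance

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-strong self-concordance is the affine-invariant smoothness condition behind recent explicit stepsizes for Newton and Quasi-Newton methods. It is far more restrictive than self-concordance, because it makes the cubic model a global upper bound. We ask whether it also makes minimization easier in terms of the normalized initial gap $\Delta=L^2(f(x_0)-f^*)$. We prove that every deterministic method, even with exact Hessians, needs $\Delta^{1/2-o(1)}$ oracle calls just to reduce the gap by a constant factor. The exponent is sharp: it is attained by a path-following scheme that uses only ordinary self-concordance. Thus no stepsize rule, Hessian approximation or acceleration can turn the extra assumption into a better worst-case exponent for a deterministic method. For strongly self-concordant functions, the exponent is strictly smaller.

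## 1 Introduction

Consider the problem
$$\min_{x\in\mathbb R^d} f(x),$$
where $f$ is convex, has a positive definite Hessian, and attains its minimum $f^*$ at $x_*$. Many methods for this problem take steps
$$x_{k+1}=x_k-\eta_k\mathbf B_k^{-1}\nabla f(x_k),$$
where $\mathbf B_k$ is the Hessian or an approximation of it.

Hanzely et al. (2022) introduced *semi-strong self-concordance* and showed that it yields an explicit stepsize with a global $\mathcal O(1/k^2)$ rate. Agafonov et al. (2025) extended this to Quasi-Newton matrices with relative errors $\underline\alpha,\overline\alpha$. Their Cubically Enhanced Quasi-Newton method (CEQN) satisfies
$$f(x_K)-f^*=\mathcal O\Big(\tfrac{(\underline\alpha+\overline\alpha)D^2}{K}+\tfrac{(1+\overline\alpha)^{3/2}LD^3}{K^2}\Big),\qquad D=\max_k\|x_k-x_*\|_{\mathbf B_k},$$
where $L$ is the semi-strong self-concordance constant.

Since $D$ depends on the trajectory, this bound does not tell us how hard the function class is. A measure that depends only on the problem and the starting point is
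$$\Delta=L^2F_0,\qquad F_0=f(x_0)-f^*.$$
Dvurechensky and Nesterov (2024) compared second-order methods on this scale. Under ordinary self-concordance, Damped Newton takes $\mathcal O(\Delta)$ steps and path-following takes $\tilde{\mathcal O}(\Delta^{1/2})$. For strongly convex functions with Lipschitz Hessian in a given Euclidean norm, accelerated cubic regularization takes only $\tilde{\mathcal O}(\Delta^{1/7})$ steps.

Semi-strongly self-concordant functions lie between these two classes. Like the smaller class, they have a global cubic model, so one might expect an exponent well below $1/2$. We show that the exponent is exactly $1/2$. The closest lower bound we know is that of Arjevani et al. (2019) for the smaller class, which corresponds to the exponent $1/7$.

### 1.1 Contributions

- **Lower bound.** Every deterministic second-order method needs $\sqrt\Delta\,e^{-\mathcal O(\sqrt{\ln\Delta})}$ oracle calls on semi-strongly self-concordant functions. We make no span or invariance assumption on the method.
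- **Sharp exponent.** Path-following is optimal on this class up to a factor $\Delta^{o(1)}$, although it never uses the global cubic model.
- **Separation of classes.** Semi-strongly self-concordant functions are polynomially harder to minimize than strongly self-concordant ones.
- **Consequences for Quasi-Newton methods.** The lower bound holds at every level of relative inexactness, including adaptively chosen levels.

### 1.2 Notation

We write $\|\cdot\|$ for the standard Euclidean norm, $\|h\|_{\mathbf B}=\langle\mathbf Bh,h\rangle^{1/2}$, and $\|h\|_x=\|h\|_{\nabla^2f(x)}$. The letter $C$ denotes an absolute constant that may change from line to line.

## 2 Oracle Perspective on Semi-Strong Self-Concordance

We state the condition of Hanzely et al. (2022) in matrix form.

**Assumption 1.** The function $f$ is *semi-strongly self-concordant* with constant $L$: for all $x,y\in\mathbb R^d$,
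$$-L\|y-x\|_x\nabla^2f(x)\preceq\nabla^2f(y)-\nabla^2f(x)\preceq L\|y-x\|_x\nabla^2f(x).\tag{1}$$

Ordinary self-concordance is the limit of (1) as $y\to x$. *Strong* self-concordance (Rodomanov and Nesterov, 2021) implies (1) and requires
$$\nabla^2f(y)-\nabla^2f(x)\preceq L\|y-x\|_{x'}\nabla^2f(x'')\qquad\text{for all }x,y,x',x''.\tag{2}$$

A *deterministic second-order method* starts at $x_0=0$. It chooses $x_k$ as an arbitrary function of $L$, $F_0$, and the values, gradients and Hessians of $f$ at $x_0,\dots,x_{k-1}$. Trial points of line searches count as iterates.

Under Assumption 1 the gap already controls the distance to the solution, so no separate distance parameter is needed.

**Lemma 1.** *Let Assumption 1 hold and $F=f(x)-f^*$. Then*
$$\max\{\|x-x_*\|_x^2,\ \|x-x_*\|_{x_*}^2\}\le2F\big(1+L\sqrt{2F}\big).$$

All proofs are in Appendix B.

## 3 Complexity Results

**Theorem 1.** *There are absolute constants $C,\Delta_0$ with the following property. Let $L,F_0>0$ and $\Delta=L^2F_0\ge\Delta_0$. Then there are integers*
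$$N\ge\sqrt\Delta\,\exp\big(-C\sqrt{\ln\Delta}\big),\qquad d\le CN\sqrt{\ln\Delta},$$
*such that for every deterministic second-order method on $\mathbb R^d$, some $f\in C^\infty$ satisfies Assumption 1, has $f(x_0)-f^*=F_0$, and has*
$$f(x_k)-f^*\ge\tfrac25F_0\qquad\text{for all }0\le k<N.$$
*Moreover, this $f$ satisfies (1) with $\|y-x\|_x$ replaced by $\|y-x\|_{x'}$ for any $x'$.*

Let $T_{\rm semi}(\Delta)$ be the least number of oracle calls with which a deterministic method can guarantee an iterate with $L^2(f(x)-f^*)\le1$. The guarantee must hold in every dimension, for all $C^3$ functions satisfying (1) with $L^2F_0\le\Delta$. Define $T_{\rm strong}(\Delta)$ in the same way using (2).

**Corollary 1.** *For $\Delta\ge\Delta_0$,*
$$\sqrt\Delta\,\exp\big(-C\sqrt{\ln\Delta}\big)\le T_{\rm semi}(\Delta)\le C\sqrt{\Delta\ln\Delta}.$$

The upper bound is the path-following guarantee of Dvurechensky and Nesterov (2024) combined with Lemma 1. Known accelerated methods do better under (2).

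**Corollary 2.** *We have $T_{\rm strong}(\Delta)=\mathcal O(\Delta^{5/14})$. Hence $T_{\rm semi}(\Delta)/T_{\rm strong}(\Delta)\ge\Delta^{1/7-o(1)}$.*

Condition (2) differs from (1) by two free points, $x'$ and $x''$. By the last sentence of Theorem 1, freeing $x'$ alone does not lower the exponent.

Finally, we return to the setting of CEQN.

**Corollary 3.** *Theorem 1 also holds for deterministic methods whose oracle returns, in place of the Hessian, a matrix $\mathbf B_k$ with*
$$(1-\underline\alpha_k)\mathbf B_k\preceq\nabla^2f(x_k)\preceq(1+\overline\alpha_k)\mathbf B_k,$$
*for any tolerances $\underline\alpha_k,\overline\alpha_k\ge0$ chosen by the method. If such a method guarantees $f(x_k)-f^*=\mathcal O(F_0\Delta^ak^{-p})$ under Assumption 1 for all $\Delta\ge1$, with $p>0$, then $a\ge p/2$.*

In particular, the constant in a $1/k^2$ rate must be at least $F_0\Delta^{1-o(1)}$ in the worst case, however accurate the Hessians are.

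## 4 Hard Instance

We first describe the idea informally. The instance is a chain of $N$ coordinates, each of which must move by about $N$, and each query uncovers one of them. This forces a curvature of about $N$ at the front of the chain.

Condition (1) allows the curvature to grow by a factor $N$ only over a local distance $N$. We therefore make every coordinate stiff everywhere. Yet moving all coordinates together must cost only about $N^2$, so distant coordinates must be coupled. These couplings must remain invisible on the part of the chain not yet uncovered.

We achieve this recursively. Each piece of the chain is evaluated twice: as it stands, which reveals nothing beyond the piece, and relative to the next coordinate, which supplies the coupling. A convex maximum selects between the two.

### 4.1 Building Blocks

Fix a large integer $J$ and set
$$M=8^J,\qquad\lambda=M^{-6},\qquad\zeta=2^{-M},\qquad\delta_j=8^jM^{-3}\quad(0\le j\le J).$$
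Thus $\delta_j\le M^{-2}$. **The letter $P$ denotes a quantity bounded by $M^C$**, which may change from line to line. In particular, $C^J\le P$.

Define $\psi:\mathbb R\to\mathbb R$ by
$$\psi(0)=1,\qquad\psi'(0)=0,\qquad\psi''(t)=\lambda(1+t^2)^{-(1+1/M)/2}.$$
Fix an even $C^\infty$ function $\vartheta$ that vanishes on $[-1,1]$, with $\vartheta''$ nondecreasing on $[0,\infty)$ and equal to $1$ on $[2,\infty)$. For $z\in\mathbb R^m$, put
$$\phi_m(z)=\psi(\rho(z))+\frac1m\sum_{t=1}^m\psi(z_t),\qquad\rho(z)=\Big(m^2+2\sum_{t=1}^m\vartheta(z_t)\Big)^{1/2}.$$
For a vector $a$ and a width $w>0$, define the smoothed maximum
$$S(a,w)=\mathbb E\max_b\,(a_b+w\omega_b),$$
where the $\omega_b$ are independent and have a fixed $C^\infty$ density supported in $[0,1]$.

### 4.2 Recursive Construction

We define spaces $\mathcal X_j$, Euclidean norms $|\cdot|_j$, and functions $g_j:\mathcal X_j\to\mathbb R$. A vector $x\in\mathcal X_j$ has $\ell_j$ ordered *chain coordinates* $x[1],\dots,x[\ell_j]$. Its other coordinates are called *decoys*. The vector $\mathbf 1$ equals one on chain coordinates and zero on decoys.

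At level $0$, take $\mathcal X_0=\mathbb R$ with the absolute value, $\ell_0=1$ and $g_0=\psi$.

A vector of $\mathcal X_{j+1}$ has the form
$$x=(x^1,c_1,\dots,x^M,c_M;\,z),\qquad x^i\in\mathcal X_j,\quad c_i\in\mathbb R,\quad z\in\mathbb R^{\ell_{j+1}}.$$
We call $x^1,c_1,\dots,x^M,c_M$ its $2M$ *segments*. The chain runs through the segments in this order, so $\ell_{j+1}=M(\ell_j+1)$. The entries of $z$ are new decoys. The norm is
$$|x|_{j+1}^2=\sum_{i=1}^M|x^i-c_i\mathbf 1|_j^2+\sum_{i<M}(c_i-c_M)^2+c_M^2+\|z\|^2.$$

Write $\tau_j=g_j(0)$ and
$$v_i=g_j(x^i),\qquad u_i=g_j(x^i-c_i\mathbf 1),$$
$$\sigma=\frac1M\sum_iv_i+\sum_i\psi(c_i)+\phi_{\ell_{j+1}}(z),\qquad w=\frac\sigma{M^3}.$$
The function $g_{j+1}$ uses two lists. The list $e$ has $M+2$ entries:
$$e_b=E_b+2(M+1-b)w\quad(1\le b\le M),\qquad e_\pm=U\pm2\delta_jc_M,$$
where
$$E_b=\Big(w^2+\sum_{i<b}u_i^2+v_b^2+(M-b)\tau_j^2\Big)^{1/2},\qquad U=\Big(w^2+\sum_{i=1}^Mu_i^2\Big)^{1/2}.$$

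For the $s$-th segment, let $\nu_s=v_i$ if the segment is $x^i$, and $\nu_s=\psi(c_i)$ if it is $c_i$. Let $\xi_s$ be $x[1]$ minus the first chain coordinate of the segment. The list $r$ has $4M$ entries:
$$r_s^\pm=\pm\xi_s+\nu_s+(2M-s)(\tau_j+2w),\qquad1\le s\le2M.$$
We set
$$g_{j+1}(x)=S(e,w)+S(r,w)+\sigma.\tag{3}$$

The first lemma says that $g_j$ is large when the ends of the chain differ, but nearly constant along $\mathbf 1$.

**Lemma 2.** *For $0\le j\le J$:*

*(a) $g_j$ is $C^\infty$, convex and minimized at $0$. The matrix $\nabla^2g_j(0)$ is diagonal and positive definite, and $1\le\tau_j\le(CM)^j$.*

*(b) $g_j(x)\ge\max_t|x[1]-x[t]|$ and $g_j(x)\ge\psi(x[\ell_j])$.*

*(c) $|g_j(x+t\mathbf 1)-g_j(x)|\le\delta_j|t|$.*

To describe what a query reveals, we use the following terms.

- The *blocks* of $x$ are $x$ itself, the vectors $x^i$, their own subvectors of this kind, and so on down to level $1$. Each block introduces one decoy for each of its chain coordinates.
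- The *stamp* of $x[t]$, and of every decoy introduced for $x[t]$, is $t$.
- The *$k$-class* of a coordinate is the smallest block containing both that coordinate and $x[k]$.
- A point is *$k$-blind* if $x[k]=0$ and all coordinates with stamp greater than $k$ vanish.

**Lemma 3.** *Let $x$ be $k$-blind and let $n$ be a coordinate with stamp greater than $k$. Then $\partial_ng_j(x)=0$. Moreover, column $n$ of $\nabla^2g_j(x)$ is $\gamma$ times column $n$ of $\nabla^2g_j(0)$, where $\gamma$ depends on $n$ only through its $k$-class.*

The main estimate is the next lemma. Its constants are polynomial in $M$, although the chain has length at least $M^j$.

**Lemma 4.** *Let $g=g_j$ with $j\le J$, let $\mathbf G$ be the matrix of the norm $|\cdot|=|\cdot|_j$, and put $\mathbf A(x)=\nabla^2g(x)+\zeta\mathbf G$. There are $K_1,\dots,K_4\le P$ such that, for all $x,y,h$,*
$$|\langle\nabla g(x),h\rangle|\le K_1|h|,\tag{R1}$$
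$$\nabla^2g(x)\preceq K_2\mathbf G,\tag{R2}$$
$$\mathbf G\preceq K_3\,g(x)\,\mathbf A(x),\tag{R3}$$
$$\nabla^2g(y)-\nabla^2g(x)\preceq K_4\,|y-x|\,\mathbf A(x).\tag{R4}$$

### 4.3 The Objective and the Resisting Oracle

Let $N=\ell_J$ and $\mathbf D=\nabla^2g_J(0)$. Define
$$f_J(x)=\tfrac12g_J(x)^2+\tfrac12\big(x[1]-8\tau_J\big)^2+\chi(x),\qquad\chi(x)=\tfrac{\sqrt\zeta}3\big(1+\|x\|_{\mathbf D}^2\big)^{3/2}.$$

**Lemma 5.** *For large $J$, the function $f_J$ is strongly convex and satisfies (1) with a constant $L_J\le P$, also with $\|y-x\|_{x'}$ in place of $\|y-x\|_x$. Furthermore, $f_J(0)-f_J^*\le34\tau_J^2$, and $f_J(x)-f_J^*\ge14\tau_J^2$ whenever $x[N]=0$.*

Put $\tilde f(y)=t\,f_J(\mathbf D^{-1/2}y)$ with $t=F_0/(f_J(0)-f_J^*)$. Algorithm 1 rotates $\tilde f$ so that the unexplored part of each query lands on decoys.

> **Algorithm 1: Resisting oracle**
>
> 1. **Requires:** a deterministic second-order method. Set $\mathbf Q_0=\mathbf I$.
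> 2. **For** $k=1,\dots,N$:
>    - Let $x_{k-1}$ be the $k$-th query of the method on $\tilde f\circ\mathbf Q_{k-1}$.
>    - Group the coordinates with stamp at least $k$ by their $k$-class. Each group contains the stamp-$k$ decoy introduced by the corresponding block.
>    - Choose an orthogonal $\mathbf O_k$ that acts within each group, fixes all other coordinates, and maps each group's part of $\mathbf Q_{k-1}x_{k-1}$ onto the axis of that decoy.
>    - Set $\mathbf Q_k=\mathbf O_k\mathbf Q_{k-1}$.
> 3. **Return:** $f=\tilde f\circ\mathbf Q_N$.

## 5 Limitations

The resisting oracle adapts to the method, so Theorem 1 does not cover randomized methods, such as Quasi-Newton updates with randomly sampled curvature pairs. Decoys imitate chain coordinates only up to second order, so higher-order oracles are not covered either. The bounds in Corollary 1 differ by a factor $\exp(\mathcal O(\sqrt{\ln\Delta}))$, and we do not claim that the exponent in Corollary 2 is sharp. Finally, the construction needs high dimension and a very large $\Delta$. It limits worst-case guarantees and does not predict performance on typical problems.

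# Appendix

## A Other Related Works

Resisting oracles, and maxima with ordered offsets such as our list $r$, go back to Nemirovski and Yudin (1983). Functions that reveal one coordinate per query were formalized by Carmon et al. (2020). Local smoothing of a maximum was used for lower bounds by Guzmán and Nemirovski (2015), and smoothing by averaging was used by Agarwal and Hazan (2018). We borrow these ideas. What we add is the recursion through the list $e$, which enforces (1) globally, and the decoys, which handle a Hessian that is not isotropic on unexplored directions.

Lower bounds for inexact Hessians were proved by Agafonov et al. (2024) and Chen et al. (2026). They concern additive errors and Lipschitz Hessians in a norm known to the method. In our instance, the norm $|\cdot|_J$ is itself hidden. Zozoulenko et al. (2026) recently used Assumption 1 to obtain upper bounds for Newton boosting.

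## B Complexity Analysis

### B.1 Properties of the Building Blocks

**Smoothed maximum.** The following properties are immediate from the definition.

- $S$ is jointly convex and nondecreasing in every argument.
- $\max a\le S(a,w)\le\max a+w$ and $\partial S/\partial w\le1$.
- The numbers $\pi_b=\partial S/\partial a_b$ form a probability vector.
- Near a given point, $S$ does not depend on the entries with $a_b+w<\max a$.

For lists of at most $4M$ entries, $S$ is $C^\infty$ and
$$\|\nabla^kS(a,w)\|\le Pw^{1-k},\qquad k=1,2,3.\tag{4}$$
To see this, let $\varpi$ be the density of $\omega_b$, fix $\bar a$, and write
$$S(a,w)-\max\bar a=\int(\max t-\max\bar a)\prod_b\frac1w\varpi\Big(\frac{t_b-a_b}w\Big)\,dt.$$
Each $k$-th partial derivative of the kernel has $L^1$ norm at most $(CM/w)^k$. At $a=\bar a$, we have $|\max t-\max\bar a|\le w$ on its support. This gives (4).

**Lemma 6.** *Let $\sigma\ge1$ be $P$-Lipschitz. Let a $C^1$ map $\Phi$ satisfy $\|\Phi\|\le P$ and $\|\Phi'\|\le P/\sigma$ everywhere. Then $\|\Phi(y)-\Phi(x)\|\le P|y-x|/\sigma(x)$.*

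*Proof.* Let $K$ be the Lipschitz constant of $\sigma$. If $K|y-x|\le\sigma(x)/2$, then $\sigma\ge\sigma(x)/2$ on $[x,y]$, and we integrate $\Phi'$. Otherwise, $\|\Phi(y)-\Phi(x)\|\le2P\le4PK|y-x|/\sigma(x)$. ∎

**Lemma 7.** *The functions $\psi$ and $\phi_m$ are convex and satisfy (R1)–(R4) in the standard norm, with constants at most $P$ uniformly in $m$. If $z_t=0$, then $\partial_t\phi_m(z)=0$ and column $t$ of $\nabla^2\phi_m(z)$ is $\lambda/m$ times the $t$-th basis vector.*

*Proof.* Direct computation gives $|\psi'|\le\lambda(1+M)\le M^{-4}$ and
$$|\psi^{(k)}(t)|\le C(1+|t|)^{1-k},\qquad k=1,2,3.$$
We also have
$$\psi(t)\ge\frac\lambda2(1+|t|),\qquad\psi''(t)+\zeta\ge\frac\lambda{2(1+|t|)}.\tag{5}$$
The first inequality holds because $\psi\ge1$ and $\psi''\ge\lambda/2$ on $[-1,1]$. For the second, the term $\psi''$ suffices when $1+|t|\le2^M$, and $\zeta$ suffices otherwise. These bounds give (R1)–(R3) for $\psi$. Lemma 6 with $\Phi=\psi''$ and $\sigma=1+|t|$, together with (5), gives (R4).

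Now let $q(z)=\sum_t\vartheta(z_t)$. Monotonicity of $\vartheta''$ gives $\vartheta'^2\le2\vartheta\vartheta''$. By Cauchy–Schwarz, $\nabla\rho\nabla\rho^\top\preceq\nabla^2q\preceq\mathbf I$. Since $\psi'(\rho)/\rho\ge\psi''(\rho)$,
$$\nabla^2(\psi\circ\rho)=\frac{\psi'(\rho)}\rho\big(\nabla^2q-\nabla\rho\nabla\rho^\top\big)+\psi''(\rho)\nabla\rho\nabla\rho^\top\succeq\psi''(\rho)\nabla^2q.$$
Hence $\nabla^2\phi_m$ dominates the diagonal matrix with entries $\psi''(\rho)\vartheta''(z_t)+\psi''(z_t)/m$. For $|z_t|\ge2$, apply (5) to the first term. For $|z_t|\le2$, the second term is at least $\lambda/(5m)\ge\lambda/(5\rho)$. Therefore
$$\nabla^2\phi_m+\zeta\mathbf I\succeq\frac\lambda{5\rho}\mathbf I.\tag{6}$$
Since $\rho\le2\phi_m/\lambda$, this proves (R3).

Write $\psi\circ\rho=\Theta(q)$. Then $|\Theta^{(k)}|\le C\rho^{1-2k}$ for $k=1,2,3$, while $\|\nabla q\|\le\rho$ and $\|\nabla^2q\|,\|\nabla^3q\|\le C$. So the gradient of $\psi\circ\rho$ is bounded by $C$, and its second and third derivatives are bounded by $C/\rho$. This gives (R1) and (R2) for $\phi_m$.

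For (R4), apply Lemma 6 with $\sigma=\rho$ to $\nabla^2(\psi\circ\rho)$ and use (6). The separable part of $\phi_m$ inherits (R4) from $\psi$. The last claim of the lemma holds because $\vartheta$ vanishes near $0$. ∎

### B.2 Proofs of Lemmas 2 and 3

We prove both lemmas by a single induction on $j$. Level $0$ follows from the properties of $\psi$. For the inductive step, write $g=g_j$, $g_+=g_{j+1}$, $\tau=\tau_j$ and $\delta=\delta_j$.

**Convexity and Lemma 2(b).** Formula (3) expresses $g_+$ as $\Psi(p(x))$. The inputs $p_\beta$ are of three kinds:

- the *recursive* inputs $v_i,u_i$;
- the *simple* inputs $\psi(c_i),\phi_{\ell_{j+1}}(z)$;
- the *linear* inputs $\xi_s,c_M$.

On the region where the recursive and simple inputs are positive, $\Psi$ is smooth, convex and nondecreasing in those inputs. Hence $g_+$ is smooth and convex.

All three terms of (3) are positive. If $x[t]$ lies in segment $s$, then
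$$|x[1]-x[t]|\le|\xi_s|+\nu_s\le g_+(x).$$
Also $g_+\ge\sigma\ge\psi(c_M)$. This proves (b).

**Lemma 2(c).** Regard $\sigma$ as a separate argument in (3). Counting its appearances through $w$ gives
$$1\le\frac{\partial g_+}{\partial\sigma}\le1+\frac{6M+1}{M^3}\le2.\tag{7}$$
Along $\mathbf 1$, the quantities $u_i$, $\xi_s$ and $z$ are constant. Each $\nu_s$ changes at rate at most $\delta$, and $\sigma$ changes at rate at most $\delta+M^{-3}\le2\delta$. With $w$ held fixed, the entries of $e$ change at rate at most $2\delta$ and those of $r$ at rate at most $\delta$. The total rate is at most $2\delta+\delta+4\delta\le\delta_{j+1}$.

**Local form at a blind point.** Let $x$ be $k$-blind. Suppose $x[k]$ lies in segment $s$, which is either $x^a$ or $c_a$. Then $c_a=0$ and all later segments vanish. Thus $u_a=v_a$, $c_M=0$, and $u_i=v_i=\tau$ for $i>a$. It follows that $E_b=U=E_a$ for $b\ge a$, so
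$$e_b\le e_a-2w\quad(b>a),\qquad e_\pm\le e_a-2w.$$

The last chain coordinate of segment $s$ is zero. By (b), $|\xi_s|+\nu_s\ge|x[1]|$. For $s'>s$ we have $\xi_{s'}=x[1]$ and $\nu_{s'}\le\tau$, so
$$r_{s'}^\pm\le\max\{r_s^+,r_s^-\}-2w.$$

Near $x$, all these entries can be removed from the smoothed maxima. Therefore
$$g_+=\Gamma(x_{\le k},\nu_s,\sigma)\quad\text{near }x,\tag{8}$$
where $x_{\le k}$ denotes the coordinates with stamp at most $k$. Here $\Gamma$ is smooth, $\Gamma_\nu\ge0$ and $\Gamma_\sigma\ge1$.

**Lemma 2(a).** Take $x=0$ and $k=1$. Since $\xi_1\equiv0$, the function in (8) depends only on $v_1$ and $\sigma$. Both have zero gradient at $0$. Hence $\nabla g_+(0)=0$, and
$$\nabla^2g_+(0)=\Gamma_\nu\nabla^2v_1(0)+\Gamma_\sigma\nabla^2\sigma(0)$$
is diagonal and positive definite.

We have $\sigma(0)\le\tau+M+\ell_{j+1}+2$, so (3) gives $1\le\tau_{j+1}\le C(M\tau+\ell_{j+1})$. Together with $\ell_j\le(2M)^j$, this yields the bound on $\tau_j$.

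**Lemma 3.** Let $n$ have stamp greater than $k$. By induction and Lemma 7, $\partial_n\nu_s(x)=\partial_n\sigma(x)=0$. So (8) gives $\partial_ng_+(x)=0$ and
$$\nabla\partial_ng_+(x)=\Gamma_\nu\nabla\partial_n\nu_s(x)+\Gamma_\sigma\nabla\partial_n\sigma(x).$$
There are two cases.

- *The coordinate $n$ lies outside segment $s$.* Its $k$-class is the whole vector. It lies in a vanishing segment or is a vanishing entry of $z$. The column therefore equals $\Gamma_\sigma\nabla\partial_n\sigma(0)$.
- *The coordinate $n$ lies in segment $s$, which is then $x^a$.* By induction, the column equals $(\Gamma_\nu+\Gamma_\sigma/M)\,\gamma\,\nabla\partial_nv_a(0)$, where $\gamma$ depends only on the $k$-class of $n$.

The origin is also $k$-blind, so the same formulas hold there with positive coefficients. Taking ratios of the coefficients proves the claim. ∎

### B.3 Proof of Lemma 4

We keep the notation of B.2. A superscript $+$ marks constants at level $j+1$, and $\mathbf G,\mathbf A$ refer to that level.

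For $i=1,\dots,4$ in turn, we prove a recurrence
$$K_i^+\le CK_i+P.$$
The term $P$ involves only $K_1,\dots,K_{i-1}$, which by then are bounded at all levels. Starting from Lemma 7, the recurrence gives $K_i\le C^JP\le P$.

**Preliminary estimates.** Write $h=(h^1,\hat c_1,\dots,h^M,\hat c_M;\hat z)$ and $\tilde h^i=h^i-\hat c_i\mathbf 1$. Since $|\mathbf 1|=1$ at every level,
$$|h^i|\le|\tilde h^i|+|\hat c_i-\hat c_M|+|\hat c_M|\le\sqrt3\,|h|.$$
Iterating, every coordinate of $h$ is at most $3^{J/2}|h|\le P|h|$ in absolute value.

Each of $E_b$ and $U$ is the Euclidean norm of an affine function of $p$, and is at least $w$. With (4), this gives
$$\|\nabla^k\Psi\|\le P\sigma^{1-k},\qquad k=1,2,3.\tag{9}$$
Let $W_\beta(x)=\partial_\beta\Psi(p(x))$, and let $p'$ be the Jacobian of $p$. Then
$$\nabla^2g_+=\sum_\beta W_\beta\nabla^2p_\beta+\mathbf R,\qquad\mathbf R=p'^\top\nabla^2\Psi\,p'\succeq0.\tag{10}$$

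Each recursive input has the form $g(T_\beta x)$, where $T_\beta h$ is $h^i$ or $\tilde h^i$. The weights of the $v_i$ sum to at most $4$: one from each list and two from (7). The weights of the $u_i$ form a convex combination of vectors of norm at most $1$. Hence
$$\sum_{\rm recursive}W_\beta|T_\beta h|\le8|h|,\qquad\sum_{\rm recursive}W_\beta|T_\beta h|^2\le13|h|^2.\tag{11}$$

**Proof of (R1) and (R2).** By (9), (11) and Lemma 7, $K_1^+\le8K_1+P$. Consequently $\|p'\|\le P$, and (10) gives $K_2^+\le13K_2+P$.

**Proof of (R3).** Let $\pi$ be the probability vector of $S(e,w)$ at $x$. We first show that
$$\pi_b>0\ \text{ and }\ b<i\le M\quad\Longrightarrow\quad v_i\le5g_+/M.\tag{12}$$

Put $U_b=\big(w^2+\sum_{i\le b}u_i^2+(M-b)\tau^2\big)^{1/2}$. Then $U_b\le U$, because every $u_i\ge\tau$. By Lemma 2(c), $E_b\le U_b+\delta|c_b|$. Since $\pi_b>0$,
$$U+2\delta|c_M|\le e_b+w\le U_b+\delta|c_b|+3Mw.$$
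Lemma 2(b) gives $|c_i|\le|c_M|+2g_+$ for every $i$. Using $\delta\le M^{-2}$ and $w\le g_+/M^3$, we obtain
$$(U-U_b)+\delta|c_M|\le5g_+/M^2.$$
We also have $U\le g_+$ and $M\tau\le r_1^+\le g_+$. So, for $i>b$,
$$u_i^2\le\tau^2+U^2-U_b^2\le11g_+^2/M^2.$$
Finally,
$$v_i\le u_i+\delta|c_i|\le\sqrt{11}\,g_+/M+7g_+/M^2,$$
which proves (12).

Now fix $h$ and put $H=\langle\mathbf A(x)h,h\rangle$. For a function $\varphi$, abbreviate $\langle\nabla^2\varphi(x)h,h\rangle$ by $\ddot\varphi$. We have $\ddot g_+\ge\ddot\sigma$, and every simple input is at most $g_+$. Hence (R3) for $\psi$ and $\phi_m$ gives
$$\sum_i\hat c_i^2+\|\hat z\|^2\le Pg_+H.\tag{13}$$

By convexity and monotonicity, $\ddot g_+\ge\sum_b\pi_b\ddot e_b+\ddot\sigma$, where the sum runs over the whole list $e$. So some entry with $\pi_b>0$ satisfies $\ddot g_+\ge\ddot e_b+\ddot\sigma$. If $b\le M$, then
$$\ddot g_+\ge\sum_{i<b}\frac{u_i}{E_b}\ddot u_i+\frac{v_b}{E_b}\ddot v_b+\frac1M\sum_{i>b}\ddot v_i\ge\frac1{5g_+}\Big(\sum_{i<b}u_i\ddot u_i+\sum_{i\ge b}v_i\ddot v_i\Big),$$
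where we used $E_b\le g_+$ and (12).

Apply (R3) at level $j$ to each term. By (12), the resulting terms with $\zeta$ sum to
$$\zeta\Big(\sum_{i<b}u_i|\tilde h^i|^2+\sum_{i\ge b}v_i|h^i|^2\Big)\le(1+3+15)\,\zeta g_+|h|^2.$$
Therefore
$$\sum_{i<b}|\tilde h^i|^2+\sum_{i\ge b}|h^i|^2\le19K_3\,g_+H.$$
If the entry is $e_\pm$, the same argument applies with $b=M+1$ and $U$ in place of $E_b$.

Combining this with $|\tilde h^i|^2\le2|h^i|^2+2\hat c_i^2$ and (13) gives $|h|^2\le(38K_3+P)g_+H$. Thus $K_3^+\le38K_3+P$.

**Proof of (R4).** We have $\tau\le\sigma$, $v_i\le M\sigma$ and $\psi(c_i)\le\sigma$. By (5) and Lemma 2(b), every chain coordinate of $x$ is at most $P\sigma$ in absolute value. Then $u_i\le v_i+|c_i|\le P\sigma$, and so $g_+\le P\sigma$. Now (R3) gives
$$\mathbf G/\sigma(x)\preceq P\mathbf A(x).\tag{14}$$

By (10),
$$\begin{aligned}\nabla^2g_+(y)-\nabla^2g_+(x)={}&\sum_\beta W_\beta(x)\big[\nabla^2p_\beta(y)-\nabla^2p_\beta(x)\big]\\&+\sum_\beta\big[W_\beta(y)-W_\beta(x)\big]\nabla^2p_\beta(y)+\mathbf R(y)-\mathbf R(x).\end{aligned}$$

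Consider the second line. By (9), (R1) and (R2), the maps $W_\beta$ and $\mathbf R$ are bounded by $P$, their derivatives are bounded by $P/\sigma$, and $\sigma$ is $P$-Lipschitz. Lemma 6, (R2) and (14) therefore bound this line by $P|y-x|\mathbf A(x)$.

In the first line, the linear inputs contribute nothing. The simple inputs contribute at most $P|y-x|\mathbf A(x)$, by Lemma 7. By (R4) at level $j$, (10) and (11), the recursive inputs contribute at most
$$\sqrt3K_4|y-x|\big(\nabla^2g_+(x)+13\zeta\mathbf G\big)\preceq23K_4|y-x|\mathbf A(x).$$
Thus $K_4^+\le23K_4+P$. ∎

### B.4 Proof of Lemma 5

Write $g=g_J$, $\tau=\tau_J$ and $\kappa(x)=(1+\|x\|_{\mathbf D}^2)^{1/2}$. We have $P\tau\le2^{CJ^2}$ and $\zeta=2^{-8^J}$. So for large $J$, the product of $\sqrt\zeta$ with any fixed power of $P\tau$ is at most $1/2$.

By (R2), $\mathbf D\preceq P\mathbf G$. By (R3) at the origin, $\mathbf G\preceq P\tau\mathbf D$. With (R1), this gives $g(x)\le\tau+P|x|\le P\tau\kappa(x)$. Therefore
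$$\nabla^2\chi=\sqrt\zeta\Big(\kappa\mathbf D+\frac{\mathbf Dxx^\top\mathbf D}\kappa\Big)\succeq\sqrt\zeta\,\kappa\mathbf D\succeq\zeta g\,\mathbf G.\tag{15}$$
Since $\nabla^2(g^2/2)=g\nabla^2g+\nabla g\nabla g^\top$, we obtain from (R3) that
$$\nabla^2f_J(x)\succeq g(x)\mathbf A(x)\succeq\mathbf G/P\qquad\text{for all }x.\tag{16}$$

The Hessian of $g^2/2$ changes between $x$ and $y$ by
$$g(x)\big[\nabla^2g(y)-\nabla^2g(x)\big]+\big[g(y)-g(x)\big]\nabla^2g(y)+\nabla g(y)\nabla g(y)^\top-\nabla g(x)\nabla g(x)^\top.$$
By Lemma 4, this is at most $P|y-x|\big(g(x)\mathbf A(x)+\mathbf G\big)$.

The Hessian of $\frac13\|\cdot\|^3$ is $2$-Lipschitz (Nesterov, 2008). Hence
$$\nabla^2\chi(y)-\nabla^2\chi(x)\preceq2\sqrt\zeta\,\|y-x\|_{\mathbf D}\mathbf D\preceq P|y-x|\mathbf G.$$
With (16), these two bounds give
$$\nabla^2f_J(y)\preceq(1+P|y-x|)\nabla^2f_J(x).$$
Exchanging $x$ and $y$ and using $1/(1+t)\ge1-t$ gives the matching lower bound. By (16), $|y-x|\le P\|y-x\|_{x'}$ for every $x'$. This proves the first claim.

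It remains to estimate function values. We have $f_J\ge0$, and $\chi\le1$ at both $0$ and $8\tau\mathbf 1$. Thus $f_J(0)\le34\tau^2$. By Lemma 2(c),
$$f_J^*\le f_J(8\tau\mathbf 1)\le\tfrac12\big(\tau+8\tau/M^2\big)^2+1\le2\tau^2.$$
If $x[N]=0$, then Lemma 2(b) gives
$$f_J(x)\ge\tfrac12x[1]^2+\tfrac12\big(x[1]-8\tau\big)^2\ge16\tau^2.$$
Subtracting the bound on $f_J^*$ completes the proof. ∎

### B.5 Proof of Theorem 1

**Parameters.** By Lemmas 2 and 5, there is an absolute constant $C_0$ with
$$L_J^2\big(f_J(0)-f_J^*\big)\le P(CM)^{2J}\le8^{2J^2+C_0J}.$$
Let $J$ be the largest integer for which the right-hand side is at most $\Delta$. Then $J=\mathcal O(\sqrt{\ln\Delta})$, and $J$ is large when $\Delta_0$ is large. By maximality,
$$N\ge M^J=8^{J^2}\ge\sqrt\Delta\cdot8^{-CJ}.$$
Each chain coordinate has at most $J$ decoys, so $d=\dim\mathcal X_J\le(J+1)N$.

Condition (1) and its version with $x'$ are invariant under invertible linear substitutions. Multiplying the function by $t$ divides the constant by $\sqrt t$. Hence every rotation of $\tilde f$ has initial gap $F_0$ and satisfies both conditions with constant $L_J/\sqrt t\le L$.

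**Derivatives at blind points.** Let $y$ be $k$-blind and let $n$ have stamp greater than $k$. Since $\mathbf D$ is diagonal, $\mathbf D^{-1/2}y$ is also $k$-blind. Lemma 3 and the formula in (15) then show two facts. First, $\partial_n\tilde f(y)=0$. Second, the $n$-th basis vector is an eigenvector of $\nabla^2\tilde f(y)$, with an eigenvalue that depends only on the $k$-class of $n$.

**Refinement of classes.** Let $i<k$, and let $n$ have stamp at least $k$ and $k$-class $B$. The chain coordinates of a block are consecutive. So any block containing $n$ and $x[i]$ contains $x[k]$, and hence contains $B$. The $i$-class of $n$ is therefore the smallest block containing $B$ and $x[i]$. In particular, all coordinates in one group of Algorithm 1 have the same $i$-class.

**Consistency of the oracle.** By construction, $y_k=\mathbf Q_kx_{k-1}$ is $k$-blind. For $i<k$, the matrix $\mathbf O_k$ acts only on coordinates with stamp greater than $i$, and it mixes only coordinates of the same $i$-class. So it fixes $y_i$ and $\nabla\tilde f(y_i)$, and it commutes with $\nabla^2\tilde f(y_i)$.

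By induction on $k$, we have $\mathbf Q_kx_{i-1}=y_i$ for $i\le k$. Moreover, $\tilde f\circ\mathbf Q_k$ and $\tilde f\circ\mathbf Q_{k-1}$ give identical oracle answers at $x_0,\dots,x_{k-2}$. Hence the method, run on $f=\tilde f\circ\mathbf Q_N$, produces exactly $x_0,\dots,x_{N-1}$.

Every $y_k$ has $y_k[N]=0$. Lemma 5 now gives
$$f(x_{k-1})-f^*\ge\tfrac{14}{34}F_0\ge\tfrac25F_0,\qquad k=1,\dots,N,$$
which proves the theorem. ∎

### B.6 Proofs of Lemma 1 and the Corollaries

*Proof of Lemma 1.* By Taylor's theorem, some $x'\in[x_*,x]$ satisfies $\|x-x_*\|_{x'}^2=2F$. Apply (1) from $x'$ to each endpoint of the segment. ∎

*Proof of Corollary 1.* The lower bound follows from Theorem 1, since $\frac25\Delta>1$.

For the upper bound, a $C^3$ function satisfying (1) is self-concordant with constant $M_f=L/2$ in the normalization of Dvurechensky and Nesterov (2024). Let $D_0$ be the diameter of $\{f\le f(x_0)\}$ in the norm $\|\cdot\|_{x_0}$. Their Theorem 6 shows that path-following reaches a point with Newton decrement at most $1/(2M_f)$ in
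$$\mathcal O\Big(\sqrt{\Delta\ln(2+\Delta LD_0)}\Big)$$
steps. By their inequality (10), such a point has
$$f(x)-f^*\le M_f^{-2}\big(\ln2-\tfrac12\big)\le L^{-2}.$$
By Lemma 1, the sublevel set has radius $\mathcal O(\Delta^{3/4}/L)$ in the norm $\|\cdot\|_{x_*}$. Applying (1) from $x_*$ to $x_0$ gives $LD_0=\mathcal O(\Delta^{9/8})$. So the logarithm is $\mathcal O(\ln\Delta)$. ∎

*Proof of Corollary 2.* Suppose a convex function has an $L$-Lipschitz Hessian in a known Euclidean norm, and $\|x_0-x_*\|\le R$ in that norm. Then accuracy $\varepsilon$ is attainable deterministically in $\mathcal O(1+(LR^3/\varepsilon)^{2/7})$ oracle calls (Kovalev and Gasnikov, 2022; Carmon et al., 2022).

Taking $x'=x''=x_0$ in (2) shows that this result applies in the norm $\|\cdot\|_{x_0}$. By Lemma 1, we may take $LR=\mathcal O(\Delta^{3/4})$. With $\varepsilon=\Delta/(2L^2)$, the bound on the gap is halved in $\mathcal O(\Delta^{5/14})$ calls. Restarting from the new point and summing the geometric series proves the first claim. The second follows from Corollary 1. ∎

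*Proof of Corollary 3.* The exact Hessian is an admissible answer for all tolerances, so Theorem 1 applies. Taking $k=N-1$ gives $\frac25\le\mathcal O(\Delta^{a-p/2+o(1)})$. Letting $\Delta\to\infty$ yields $a\ge p/2$. ∎
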